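# Attainable Error Bounds on Sieves of Finite VC Dimension: A Criterion for Every Metric Loss under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is observed in Gaussian white noise, or at fixed design points with Gaussian errors. It belongs to a set $S$ whose subgraphs have Vapnik–Chervonenkis dimension at most $V$. Neural nets of a given size, hinged hyperplanes and splines with free knots are such sets. For an arbitrary target with values in a separable metric space, we characterize the error bounds that an estimator can satisfy with probability $3/4$ throughout $S$. The bound may depend on the unknown function, so the result covers adaptation as well as minimax estimation.

The criterion is that two independent draws from any prior which is sub-Gaussian at the noise level must have close targets. Necessity and sufficiency differ by a numerical factor in the error and by a factor polynomial in $V$ in the noise level. No logarithm of the sample size is lost. For $\mathbb L^2$ loss and totally bounded $S$, the first factor disappears and the second can be taken arbitrarily close to one, at the price of an additive multiple of the noise level.

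*AMS subject classifications.* Primary 62C20, 62G05; secondary 62B10.

*Key words and phrases.* Sieves, Adaptive estimation, VC-subgraph classes, Modulus of continuity, Sub-Gaussian priors.

## 1 Introduction

Barron, Birgé and Massart (1995) bound the risk of a penalized estimator by an accuracy index, the best value of approximation error plus penalty over a list of sieves. Their penalty is proportional to the number of parameters for suitable linear sieves, and carries a logarithmic factor for nonlinear ones. They attribute this factor to the inhomogeneous metric dimension of nonlinear sieves. In their Section 4 they ask which families of parameter sets allow adaptation.

Both points lead to one question: given a nonlinear sieve, which error bounds can be attained on it? We answer it under Gaussian noise, for bounds that hold in probability, when the sieve has finite VC dimension. We do not restrict the loss to the $\mathbb L^2$-distance. The target may be the function in another norm, a derivative, the position of a knot, a nonlinear functional, or the answer to a testing problem.

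Two classical theories give general answers to parts of this question. The first uses metric dimension [Le Cam (1973), Birgé (1983)]. It is adapted to the distance which governs the likelihood, and a recent version for bounded star-shaped regression classes is in Prasadan and Neykov (2024). For VC-subgraph classes the general upper bounds contain a logarithm [see also Baraud, Birgé and Sart (2017)]. Whether that logarithm is needed is delicate. Gao, Han and Zhang (2020) and Shen, Han and Han (2020) find both $\log n$ and $\log\log n$ among splines with free knots.

The second theory uses the modulus of continuity over pairs of points [Donoho and Liu (1991), Cai and Low (2005), Polyanskiy and Wu (2019)]. It is sharp for linear functionals under convexity assumptions. On a nonlinear sieve, pairs of points miss the difficulty of finding a feature whose position is unknown. The usual remedy is to compare a mixture with a single Gaussian law [Ingster and Suslina (2003), Arias-Castro et al. (2008), Addario-Berry et al. (2010)]. Its sharpness is then checked separately in each problem.

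We prove that, on a VC-subgraph class, such mixtures are the only obstruction. Replacing pairs of points by sub-Gaussian priors in the modulus of continuity gives matching upper and lower bounds for every target (Theorem 1). The constants do not depend on the design, the noise level or the target. The priors can also be described through their one-point marginals alone (Proposition 1). For $\mathbb L^2$ loss they give a bound with leading constant one (Theorem 2), which extends to general sieves the threshold $\sigma\sqrt{2\log N}$ of sparse estimation [Donoho and Johnstone (1994)]. To our knowledge these results are new.

The upper bounds come from a decomposition (Theorem 3). Every prior on the sieve splits into pieces such that the data identify the piece, while most pieces generate a law within bounded divergence of one Gaussian law.

Several ingredients are borrowed:

- Decomposing a measure through Gaussian observations follows Eldan (2020) and El Alaoui and Montanari (2022).
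- The use of divergence from pure noise to control the posterior mean appears in Niles-Weed and Zadik (2020).
- Intersecting the truth with a posterior draw is suggested by the proof that Mossel et al. (2022) gave of the spread lemma.
- Random rounding to make an output reproducible is used by Impagliazzo et al. (2022).

Section 2 contains the framework and the statements, and Section 3 gives examples. Section 4 returns to adaptation and penalties and states the limits of the results. The proofs are in Section 5, with technical lemmas in Section 6.

## 2 The framework and the results

### 2.1 Observations and error bounds

Let $\mu$ be a $\sigma$-finite measure such that $\mathbb L^2(\mu)$ is separable, with norm $\|\cdot\|$. The unknown function $s$ belongs to $S\subset\mathbb L^2(\mu)$. At noise level $\sigma$ we observe
$$Y(g)=\langle s,g\rangle+\sigma W(g),\qquad g\in\mathbb L^2(\mu),$$
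where $W$ is the isonormal process. Regression at $n$ fixed points with independent $\mathcal N(0,\tau^2)$ errors is the case where $\mu$ is the empirical measure of the design and $\sigma=\tau/\sqrt n$.

The target is $T(s)$, where $T$ is any map from $S$ to a separable metric space with distance $\ell$. We write $\ell(s,s')$ for $\ell(T(s),T(s'))$. An *error bound* is a function $\psi:S\to(0,\infty)$ with $\inf\psi>0$. It is *attainable at level* $\sigma$ if some possibly randomized estimator $\hat T$ satisfies
$$\mathbb P_s\big[\ell(\hat T,T(s))\le\psi(s)\big]\ge 3/4\qquad\text{for all }s\in S.$$
The *minimax error* $r(\sigma)$ is the infimum of the attainable constant bounds.

### 2.2 The sieves

Our standing assumption is the following.

**VC** *The sets $\{(x,y):y<s(x)\}$, $s\in S$, have Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$.*

It holds for linear spaces of finite dimension, for piecewise polynomials with a given number of free knots, and for hinged hyperplanes and logistic nets of a given size with unrestricted weights [Karpinski and Macintyre (1997)]. More generally it holds for each family definable in an o-minimal structure [Laskowski (1992)]. This includes trigonometric sums on a cube with a given number of bounded frequencies. Rescaling $S$ or subtracting a fixed function preserves the assumption.

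The letter $\kappa$ denotes numerical constants, which may change from line to line. We write $a\lesssim b$ when $a\le(2V)^\kappa b$.

### 2.3 Priors hidden by the noise

A *prior* is always a finitely supported probability on $S$.

**Definition 1** *A prior $\pi$ is $\sigma$-sub-Gaussian with center $c\in\mathbb L^2(\mu)$ if*
$$\int e^{\langle g,s-c\rangle}\,d\pi(s)\le 2e^{\sigma^2\|g\|^2/2}\qquad\text{for all }g\in\mathbb L^2(\mu).$$

The center need not belong to $S$. Given $\pi$, $c$ and an integer $j\ge1$, put
$$F_j(x)=\min\big\{y\ge0:\ \pi\big(|s(x)-c(x)|>y\big)\le e^{-j}\big\}.$$
Let $f^{(j)}$ denote the function $f$ clipped to $[-F_j,F_j]$.

**Definition 2** *The prior $\pi$ is a $\sigma$-star with center $c$ if $\|(s-c)^{(j)}\|^2\le\sigma^2j$ for every $s$ in its support and every $j\ge1$.*

A member of a star can thus be far from the center only by deviating where few other members do. The name refers to the star number of Hanneke and Yang (2015). Under **VC** the two definitions are essentially equivalent.

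**Proposition 1** *A $\sigma$-star is $\kappa\sigma$-sub-Gaussian. Under **VC**, for $0<\delta\le1/2$, every $\sigma$-sub-Gaussian prior is within $\delta$ in total variation of a $(2V/\delta)^\kappa\sigma$-star.*

### 2.4 Statements

Consider the following condition on an error bound.

**H**$(\sigma,\psi)$ *Every $\sigma$-sub-Gaussian prior $\pi$ satisfies*
$$\pi\otimes\pi\big\{(s,s'):\ \ell(s,s')>\psi(s)+\psi(s')\big\}\le10^{-3}.$$

**Theorem 1** *Assume **VC**. There is $C\le(2V)^\kappa$ such that, for every target, every error bound $\psi$ and every $\sigma>0$:*

*(i) if **H**$(C\sigma,\psi)$ holds, then $7\psi$ is attainable at level $\sigma$;*

*(ii) if $\psi$ is attainable at level $\sigma$, then **H**$(\sigma/C,3\psi)$ holds.*

*Both statements remain true when stars replace sub-Gaussian priors in **H**.*

Let $\omega(\sigma)$ be the infimum of the $\eta>0$ for which **H**$(\sigma,\eta/2)$ holds. Taking $\psi$ constant gives
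$$\tfrac16\,\omega(\sigma/C)\le r(\sigma)\le\tfrac72\,\omega(C\sigma).\tag{2.1}$$

For $\mathbb L^2$ loss more is true. Let $\rho(\sigma)$ be the supremum of the numbers $R$ for which some $\sigma$-sub-Gaussian prior, with center $c$, is supported by $\{s:\|s-c\|\ge R\}$.

**Theorem 2** *Assume **VC** and that $S$ is totally bounded. Let $T(s)=s$, with estimators taking values in $\mathbb L^2(\mu)$ and $\ell$ the $\mathbb L^2$-distance. For $0<\delta<1$ there is $C\le(2V/\delta)^\kappa$ such that, for all $\sigma>0$,*
$$\rho\big((1-\delta)\sigma\big)-C\sigma\ \le\ r(\sigma)\ \le\ \rho\big((1+\delta)\sigma\big)+C\sigma .$$

In particular, a fixed sieve has the parametric rate $r(\sigma)=O(\sigma)$ as $\sigma\to0$ if and only if $\rho(\sigma)=O(\sigma)$. If instead $\rho(\sigma)/\sigma\to\infty$ and $\rho$ is regularly varying, then $r(\sigma)/\rho(\sigma)\to1$.

### 2.5 The idea of the proof

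Measure a prior by the divergence $L$ between the law it generates and a single Gaussian law. Draw $s'$ from the posterior and keep the part that $s$ and $s'$ have in common. Because of **VC**, this part has small entropy once either function is known. An information identity then shows that the posterior mean is almost a function of $s$, with a squared error which is a power of $L$ smaller than one.

Rounding the posterior mean on a random partition gives a label that the data determine but the noise hardly affects. Conditioning on that label reduces $L$ to $L^{0.97}$. Since the noise is left intact, the step can be repeated on the same observation. This is why nothing is lost with the number of scales.

## 3 Examples

### 3.1 Two points and many bumps

If $\|s-s'\|\le2\sigma$, the uniform prior on $\{s,s'\}$ is $\sigma$-sub-Gaussian. Hence $\omega$ dominates the usual modulus of continuity.

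It can be much larger. Let $e_1,\dots,e_N$, $N\ge2$, be orthonormal with disjoint supports. Take $S=\{\pm ae_u:1\le u\le N\}$, with the sign as target. For the uniform prior and $c=0$ we have $F_j=0$ when $j\le\log N$. This prior is therefore a $\sigma$-star when $a^2\le\sigma^2\log N$.

Conversely, Definition 1 shows that an atom $s$ of mass $p$ satisfies
$$\|s-c\|^2\le2\sigma^2\log(2/p).\tag{3.1}$$
A prior which violates **H** has atoms of both signs with mass at least $1/(2000N)$. This forces $a\le\kappa\sigma\sqrt{\log N}$. Theorem 1 thus gives the familiar threshold $a\asymp\sigma\sqrt{\log N}$, through a center which is far from every point of $S$.

The constant in (3.1) is sharp. Take $\sigma=1$ and the uniform prior on $\{ae_u\}$. Separating the indices with $\langle g,e_u\rangle\le1/(2a)$ gives
$$\int e^{\langle g,s\rangle}d\pi\le\sqrt e+4a^2\|g\|^2e^{a\|g\|}/N .$$
This is at most $2e^{\|g\|^2/2}$ when $a\le(1-\delta)\sqrt{2\log N}$ and $N$ is large.

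### 3.2 Many scales

Attach disjointly supported bumps, with norms $a_v$, to the vertices of a finite rooted tree. Let $S$ consist of their sums along paths from the root. Its VC dimension is bounded by a numerical constant, whatever the tree.

Write $\pi(v)$ for the probability that the path contains $v$. A prior is a $\sigma$-star with center $0$ exactly when, along each path in its support,
$$\sum_{v:\ \pi(v)>e^{-j}}a_v^2\le\sigma^2j\qquad\text{for all }j\ge1.$$
Arbitrarily many scales may contribute, and the constants of Theorem 1 do not depend on their number.

### 3.3 Link functions

**Corollary 1** *Assume **VC**. Let $\varphi:\mathbb R\to\mathbb R$ satisfy $\varphi(0)=0$ and have all its difference quotients in $[1/b,b]$. If $\psi$ is attainable at level $\sigma$, then $21\psi$ is attainable from an observation of $\varphi\circ s$ at level $\sigma/(Cb)$, where $C\le(2V)^\kappa$.*

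*Proof:* The class $\varphi\circ S$ satisfies **VC**. If a prior makes $\varphi\circ s$ a $\tau$-star with center $c$, then it makes $s$ a $b\tau$-star with center $\varphi^{-1}\circ c$, because Definition 2 is monotone in the pointwise deviations. Apply (ii) and then (i) of Theorem 1, in the version with stars. $\square$

The same applies to $\varphi^{-1}$. Such a link therefore changes the difficulty of every estimation problem on the sieve by constants only.

### 3.4 The constant must depend on the dimension

Let $\mu$ be counting measure on $V$ points, $S=\{0\}\cup\{-1,1\}^V$ and $T(s)=\mathbf 1_{s\ne0}$. Give mass $1/2$ to $0$ and spread the rest uniformly. This prior is $1$-sub-Gaussian, so **H**$(1,3/10)$ fails. Yet a chi-square test makes $\psi=1/10$ attainable at level $V^{1/4}/\kappa$. The constant in Theorem 1 is therefore at least $V^{1/4}/\kappa$, and the theorem is false without a restriction on $S$.

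## 4 Adaptation and penalties

Let $\{\mathbb S_\theta\}$ be a family of parameter sets, with desired errors $r_\theta$ bounded away from zero at the given noise level. Suppose that their union $S$ satisfies **VC**. One estimator has error at most $r_\theta$ on each $\mathbb S_\theta$, with probability $3/4$, exactly when
$$\psi(s)=\inf\{r_\theta:\ s\in\mathbb S_\theta\}$$
is attainable. Theorem 1 therefore answers the question of Barron, Birgé and Massart for such families, under any metric loss. The family may be uncountable, and its members need be neither convex nor nested.

Similarly, for sieves $S_m\subset S$ one may take the accuracy index
$$\psi(s)=\inf_m\{\ell(s,S_m)+pen(m)\},\qquad \inf_m pen(m)>0.$$
Condition **H** then identifies, within the factors of Theorem 1, the penalties for which some estimator achieves this index.

The results have three limits.

- They concern bounds in probability. They do not describe the additional cost of rare large errors for expected loss, as in Lepskii (1990).
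- The constant depends on the VC dimension of the whole set $S$. It grows when sieves of increasing dimension are combined, as Section 3.4 shows it must.
- The estimator comes from a minimax argument. We claim neither that it is efficiently computable nor that it is a penalized least squares estimator.

## 5 The decomposition theorem and the proofs

### 5.1 Information identities

Let $s$ have prior $\pi$ and put $Y_t=ts+B_t$, where $B$ is an independent standard Brownian motion on $\mathbb L^2(\mu)$. Observing $Y_t$ is observing $s$ at level $t^{-1/2}$. The earlier part of the path can be generated from $Y_t$ by a Brownian bridge. Each argument below uses finitely many functions, so it takes place in finite dimension.

We write $H$ for entropy and $I$ for mutual information. A *label* is a finitely valued variable $U$ such that $(s,U)$ is independent of $B$. Set
$$b_t=\mathbb E[s\mid Y_t],\qquad b_t^U=\mathbb E[s\mid Y_t,U].$$
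The formula of Guo, Shamai and Verdú (2005) states that
$$I(s;Y_t\mid U)=\tfrac12\int_0^t\mathbb E\|s-b_u^U\|^2\,du .$$
The Kullback–Leibler divergence from the law of $Y_t$ to that of $tc+B_t$ is therefore
$$\Xi_t(\pi,c)=\tfrac t2\,\mathbb E\|s-c\|^2-I(s;Y_t)=\tfrac12\int_0^t\mathbb E\|b_u-c\|^2\,du .\tag{5.1}$$

If $m$ is a function of the label $U$, define
$$G_t(U,m)=\tfrac t2\,\mathbb E\|s-m\|^2+I(s;U)-I(s;Y_t).$$
The chain rule gives $I(s;U\mid Y_t)=I(s;U)+I(s;Y_t\mid U)-I(s;Y_t)$. Consequently
$$G_t(U,m)=\tfrac12\int_0^t\mathbb E\|b_u^U-m\|^2du+I(s;U\mid Y_t)\ \ge0,\tag{5.2}$$
$$I(s;U\mid Y_t)\ \ge\ \tfrac12\int_t^{t+h}\mathbb E\|b_u^U-b_u\|^2du\qquad\text{for }h>0.\tag{5.3}$$

After a translation we take the center to be $0$. We shall use the following property of $\pi$.

**T**$(L)$ *For each finitely valued $U$ jointly distributed with $s$, $\ \mathbb E\|\mathbb E[s\mid U]\|^2\le4\,(I(s;U)+L)$.*

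If $\Xi_t(\pi,0)\le L$ for some $t\ge1/2$, then **T**$(L)$ follows from (5.2) with $m=\mathbb E[s\mid U]$. If $\pi$ is $1$-sub-Gaussian with center $0$, the entropy inequality $\int f\,dQ\le K(Q,P)+\log\int e^fdP$ gives
$$\mathbb E\big[\langle s,m\rangle-\tfrac12\|m\|^2\big]\le I(s;U)+\log2\tag{5.4}$$
for each function $m$ of $U$. Thus **T**$(1)$ holds in that case.

The next lemma is proved in Section 6. Clipping refers to $\pi$ and $c=0$, and **VC** is assumed throughout.

**Lemma 1** *Let $\pi$ satisfy **T**$(L)$.*

*(i) For each finitely valued integer $k\ge1$ jointly distributed with $s$, $\ \mathbb E\|s^{(k)}\|^2\lesssim L+\mathbb Ek$.*

*(ii) Let $s$ and $s'$ both have law $\pi$, and put $M=2+L+I(s;s')$. Let $k$ be the least $j\ge1$ for which*
$$O_j=\int\big(|ss'|-|s^{(j)}s'^{(j)}|\big)\,d\mu\le1 .$$
*Then $\mathbb Ek$, $\mathbb E\|s^{(k)}\|^2$, $\mathbb E\|s'^{(k)}\|^2$ and $\mathbb E\int|ss'|\,d\mu$ are all $\lesssim M$.*

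### 5.2 The common part of two posterior draws

Write $f\sqcap g$ for the pointwise median of $0$, $f$ and $g$. Let $\mathcal M$ be the finite set of functions $(f\sqcap g)^{(j)}$, with $f,g$ in the support of $\pi$ and $j\ge1$.

Put $A_f=\{(x,y):y<f(x)\}\,\triangle\,\{(x,y):y<0\}$. Then $A_{f\sqcap g}=A_f\cap A_g$. Clipping intersects $A_f$ with one of an increasing sequence of sets. By Sauer's lemma, the sets $A_f$, $f\in\mathcal M$, have VC dimension at most $\kappa V$.

**Lemma 2** *Let $\pi$ satisfy **T**$(L)$ and let $0<t\le1$. Draw $s'$ from the posterior given $Y_t$, and put $M=2+L+I(s;s')$. Then*
$$I(s;s')\le t\,\mathbb E\langle s,s'\rangle=t\,\mathbb E\|b_t\|^2 .\tag{5.5}$$
*Moreover there is $m=m(s,s')\in\mathcal M$ such that $\mathbb E\|m\|^2\lesssim M$ and*
$$G_t(U,m)\lesssim\sqrt{M\log M},\qquad U=(s',m).\tag{5.6}$$

The quantity $G_t(U,m)$ depends only on the law of $(s,U)$. When we use $U$ as a label, it is generated from $s$ with an independent copy of the noise.

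*Proof:* The pair $(s',Y_t)$ has the same law as $(s,Y_t)$. Hence $B'=Y_t-ts'$ is $\mathcal N(0,t\,\mathrm{Id})$ and independent of $s'$. Since $s$ and $s'$ are independent given $Y_t$, for any $g=g(s,s')$ the entropy inequality gives
$$I(s;Y_t)-I(s;s')=I(s;B'\mid s')\ge\mathbb E\langle B',g\rangle-\tfrac t2\mathbb E\|g\|^2 .$$
Take $g=s-f$ with $f=f(s,s')$, and use $B'=B_t+t(s-s')$. We obtain
$$\tfrac t2\mathbb E\|s-f\|^2+I(s;s')-I(s;Y_t)\le t\,\mathbb E\langle s-f,s'-f\rangle+\mathbb E\langle B_t,f\rangle .\tag{5.7}$$
With $f=0$, (5.1) and (5.7) give (5.5).

Now take $k$ from Lemma 1(ii) and $f=s^{(k)}\sqcap s'^{(k)}$. The product $(s-f)(s'-f)$ is positive only where $s$ and $s'$ have the same sign and both exceed $F_k$ in modulus. There it is at most $|ss'|-F_k^2$. Hence $\langle s-f,s'-f\rangle\le O_k\le1$.

Given $s$, the function $f$ belongs to the class $\{s^{(k)}\sqcap g:g\in S\}$, which has envelope $|s^{(k)}|$. We have $H(k)\le1+\log\mathbb Ek\lesssim\log M$. Apply Lemma 5 of Section 6 to $B_t$, conditionally on $s$. Averaging with the Cauchy–Schwarz and Jensen inequalities gives
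$$\mathbb E\langle B_t,f\rangle\lesssim\sqrt{M\log M}.$$

It remains to discretize $f$. For each value of $(s',k)$, choose a minimal $1/M$-net within $\{g\sqcap s'^{(k)}:g\in\operatorname{supp}\pi\}$. Let $m$ be a point of this net nearest to $f$. By (6.1) below, $H(m\mid s')\lesssim\log M$. Therefore $I(s;U)-I(s;s')\lesssim\log M$.

Pointwise, $|m|$ and $|f-m|$ are at most $|s'^{(k)}|$. This gives $\mathbb E\|m\|^2\lesssim M$ and $|\langle s-s^{(k)},f-m\rangle|\le O_k\le1$. It follows that
$$\|s-m\|^2-\|s-f\|^2\le2+2\|s^{(k)}\|/M+M^{-2},$$
whose expectation is $\lesssim1$. Substituting these bounds in (5.7) proves (5.6). $\square$

### 5.3 The main theorem

We write $\pi_Z$ for the conditional law of $s$ given $Z$.

**Theorem 3 (Decomposition)** *Assume **VC** and let $0<\delta\le1/4$. There is $L_0\le(2V/\delta)^\kappa$ with the following property. For every prior $\pi$ there are a label $Z$, functions $c_z\in\mathbb L^2(\mu)$ and a randomized statistic $\hat Z$ of $Y_1$ such that*
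$$\mathbb P[\hat Z\ne Z]\le\delta,\qquad\mathbb P\big[\Xi_{1-\delta}(\pi_Z,c_Z)>L_0\big]\le\delta .$$

The proof iterates the following step.

**Lemma 3** *Suppose that $\Xi_{t_0}(\pi,c)\le L$, where $3/4\le t_0\le1$ and $L$ exceeds a numerical constant. Put $\eta=L^{-0.01}$. There are a label $Z$, functions $c_z$ and a statistic $\hat Z$ of $(Y_u)_{u\le1}$ such that*
$$\mathbb P[\hat Z\ne Z]\lesssim\eta,\qquad\mathbb P\big[\Xi_{t_0-2\eta}(\pi_Z,c_Z)>L^{0.97}\big]\lesssim\eta .$$

*Proof:* We may take $c=0$, so that **T**$(L)$ holds.

*Choice of a time.* The function $e(u)=\mathbb E\|b_u\|^2$ is nondecreasing, and (5.1) gives $e(t_0-\eta)\le2L^{1.01}$. Put $h=L^{-0.25}$. By the pigeonhole principle there is an interval $[t-h,t+h]\subset[t_0-2\eta,t_0-\eta]$ with
$$e(t+h)-e(t-h)\le\kappa L^{1.01}h/\eta=\kappa L^{0.77}.\tag{5.8}$$
Apply Lemma 2 at time $t$. By (5.5), $M\le\kappa L^{1.01}$. We obtain a label $U$ and a function $m\in\mathcal M$ of $U$ with
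$$\mathbb E\|m\|^2\lesssim L^{1.01},\qquad G_t(U,m)\lesssim L^{0.51}.$$

*The data nearly determine $m$.* By (5.2) and (5.3), there are $u\in[t-h,t]$ and $v\in[t,t+h]$ such that
$$\mathbb E\|b_u^U-m\|^2+\mathbb E\|b_v^U-b_v\|^2\lesssim L^{0.76}.$$
Since $(b_u)$ is a martingale, (5.8) bounds both $\mathbb E\|b_v-b_u\|^2$ and $\mathbb E\|b_t-b_u\|^2$. In particular $\mathbb E\|b_v^U-b_u\|^2\lesssim L^{0.77}$. Conditioning on $(Y_u,U)$ gives the same bound for $\mathbb E\|b_u^U-b_u\|^2$. Hence $\mathbb E\|m-b_t\|^2\lesssim L^{0.77}$.

Let $\hat m$ be a point of $\mathcal M$ nearest to $b_t$. It is a function of the data, and
$$\mathbb E\|\hat m-m\|^2\lesssim L^{0.77}.$$

*Rounding.* Let $\nu(dx,dy)=2|y|\,\mu(dx)\,dy$. Then $\nu(A_f)=\|f\|^2$ and $\nu(A_f\triangle A_g)=\int\big|f|f|-g|g|\big|\,d\mu$. Therefore
$$\tfrac12\|f-g\|^2\le\nu(A_f\triangle A_g)\le\|f-g\|\,(\|f\|+\|g\|).\tag{5.9}$$
Let $\Pi$ be an independent Poisson process on $\bigcup_{f\in\mathcal M}A_f$, with intensity $\lambda\nu$ and $\lambda=L^{-0.9}$. Set
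$$Z=\Pi\cap A_m,\qquad\hat Z=\Pi\cap A_{\hat m}.$$
By (5.9) and the Cauchy–Schwarz inequality,
$$\mathbb P[\hat Z\ne Z]\le\lambda\,\mathbb E\,\nu(A_m\triangle A_{\hat m})\lesssim L^{-0.9+0.385+0.505}=\eta .\tag{5.10}$$

Let $c_Z$ have least norm among the $f\in\mathcal M$ with $Z\subset A_f$. Since $\|c_Z\|\le\|m\|$,
$$\|m-c_Z\|^2\le2\nu(A_m\triangle A_{c_Z})\le4\nu(A_m\setminus A_{c_Z}).$$
The last set contains no point of $\Pi$. Given $m$, the number $N$ of points in $A_m$ is Poisson with mean $\lambda\|m\|^2$. Given also $N$, these points are independent with law proportional to $\nu$ on $A_m$. Inequality (6.2) and $\mathbb E[(N+1)^{-1}\mid m]\le1/(\lambda\|m\|^2)$ now give
$$\mathbb E\|m-c_Z\|^2\lesssim\lambda^{-1/2}\,\mathbb E\|m\|\lesssim L^{0.955}.\tag{5.11}$$
By Markov's inequality we can fix a realization of $\Pi$ for which (5.10) and (5.11) hold with three times their constants. Then $Z$ is a function of $U$, and so is a label.

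*The new divergence.* Conditional Jensen's inequality, (5.1) and (5.2) yield
$$\mathbb E\,\Xi_t(\pi_Z,c_Z)\le\tfrac12\int_0^t\mathbb E\|b_w^U-c_Z\|^2dw\le2G_t(U,m)+\mathbb E\|m-c_Z\|^2\lesssim L^{0.96}.$$
Markov's inequality and the monotonicity of $\Xi_t$ in $t$ complete the proof. $\square$

*Proof of Theorem 3:* Define $L_j=L_{j-1}^{1/0.97}$ for $j\ge1$. If $L_0$ is large, then $\sum_{j\ge1}L_j^{-0.01}\le2L_0^{-0.01}$. We can thus choose $L_0\le(2V/\delta)^\kappa$ so that the time decrements and the failure probabilities of Lemma 3, taken at $L=L_j$ for $j\ge1$, each sum to at most $\delta$.

Choose $J$ with $\Xi_1(\pi,0)\le L_J$. Apply Lemma 3 successively with $L=L_J,\dots,L_1$. At each step use the conditional prior given the earlier labels, the center just obtained, and the reduced time. Stop if the new divergence exceeds the next bound. Let $Z$ be the sequence of labels.

All labels are generated from $s$ and auxiliary randomness. Conditionally on them, $B$ is still a Brownian motion independent of $s$, so every application of the lemma is legitimate on the same path $Y$. With probability at least $1-\delta$ the procedure reaches $L_0$, at a time not less than $1-\delta$.

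To define $\hat Z$, apply at each step the rule corresponding to the previously estimated labels. Up to the first disagreement, this is the rule corresponding to the true labels. A union bound gives $\mathbb P[\hat Z\ne Z]\le\delta$. $\square$

The next lemma, proved in Section 6, turns bounded divergence into the sub-Gaussian property.

**Lemma 4** *If $\Xi_t(\pi,c)\le L$ and $0<\delta<1$, there is a prior $\pi'\le\pi/(1-\delta)$, hence within $\delta$ of $\pi$ in total variation, such that*
$$\int e^{\langle g,s-c\rangle}d\pi'\le Ae^{\|g\|^2/(2t)}\quad\text{for all }g,\qquad A=e^{(L+1)/\delta}.\tag{5.12}$$

Apply (5.12) to $pg$ with $p=\log_2A$, and use Jensen's inequality. This shows that $\pi'$ is $\sqrt{p/t}$-sub-Gaussian.

### 5.4 Proof of Theorem 1

*Sufficiency.* Rescale so that $\sigma=1$, and first fix a prior $\pi$. Apply Theorem 3, Lemma 4 and Proposition 1 with $\delta=0.01$. Outside an event of probability $0.01$, the law $\pi_Z$ is within $0.02$ of a prior $\pi'_Z$ which is both $C$-sub-Gaussian and a $C$-star, with $C\lesssim1$. Either version of **H** applies to it.

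Draw $30$ independent points from $\pi'_z$, and let $a$ be one with the smallest value of $\psi$. For a further independent draw $s$, the event $\psi(a)>\psi(s)$ has probability at most $1/31$. The event $\ell(a,s)>\psi(a)+\psi(s)$ has probability at most $0.03$. Hence there is a point $a_z$ with
$$\pi'_z\{\ell(a_z,s)>2\psi(s)\}\le0.07 .$$
Under the prior $\pi$, the rule $a_{\hat Z}$ therefore has error at most $2\psi(s)$ with probability at least $0.89$.

We now remove the prior. Choose a countable set $S_0\subset S$ which is dense jointly for the $\mathbb L^2$-distance, $\ell$ and $|\log\psi(s)-\log\psi(s')|$. Consider the families $(\phi_s)_{s\in S_0}$ of $[0,1]$-valued statistics such that
$$\phi_s+\phi_{s'}\le1\quad\text{whenever }\ell(s,s')>2\psi(s)+2\psi(s').$$
The experiment is dominated by the law of pure noise. These families form a convex weak-star compact set, on which each map $\phi\mapsto\mathbb E_s\phi_s$ is affine and continuous.

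For every prior on $S_0$, the choice $\phi_s=\mathbb P[\ell(a_{\hat Z},s)\le2\psi(s)\mid Y]$ belongs to this set and has $\int\mathbb E_s\phi_s\,d\pi\ge0.89$. The minimax theorem [Fan (1953)] gives one family with $\mathbb E_s\phi_s\ge0.89$ for all $s\in S_0$.

Call $s$ accepted if $\phi_s>1/2$. Let $\hat s$ be the first accepted point whose value of $\psi$ is at most twice the infimum over accepted points, and choose it arbitrarily if there is none. A true point $s\in S_0$ is accepted with probability at least $0.78$. In that case
$$\ell(\hat s,s)\le2\psi(\hat s)+2\psi(s)\le6\psi(s).$$
Since $s\mapsto\mathbb P_s$ is continuous in total variation, density of $S_0$ shows that $7\psi$ is attainable on $S$.

*Necessity.* An observation at level $\sigma/\sqrt N$ is equivalent to $N$ independent observations at level $\sigma$. Apply the given estimator to each. Keep the estimate about which the smallest closed ball containing a majority of the estimates is centered. If a majority lie within $\psi(s)$ of $T(s)$, this choice lies within $3\psi(s)$. For a numerical $N$ its failure probability is at most $10^{-4}$.

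Let $\pi$ be $(\sigma/C)$-sub-Gaussian. Translate and rescale it to be $1$-sub-Gaussian with center $0$. The level $\sigma/\sqrt N$ then corresponds to time $t=N/C^2$. For a posterior draw $s'$, (5.5) and Lemma 1(ii) give
$$I(s;s')\lesssim t\,(3+I(s;s')).$$
A choice of $C\lesssim1$ therefore makes $I(s;s')\le10^{-8}$. By Pinsker's inequality, the law of $(s,s')$ is within $10^{-4}$ of $\pi\otimes\pi$.

Both $(s,Y_t)$ and $(s',Y_t)$ have the law for which the improved estimator succeeds. Thus $\ell(s,s')\le3\psi(s)+3\psi(s')$ except with probability $2\cdot10^{-4}$. This proves **H**$(\sigma/C,3\psi)$. The version with stars follows from the first part of Proposition 1. $\square$

### 5.5 Proof of Theorem 2

Here $C$ denotes constants bounded by $(2V/\delta)^\kappa$.

*Lower bound.* Let $\pi$ be $(1-\delta)\sigma$-sub-Gaussian and supported at distance at least $R$ from its center. Translate the center to $0$ and take $(1-\delta)\sigma$ as the unit. The observation is then $Y_t$ with $t=(1-\delta)^2$.

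Take $U$ and $m$ from Lemma 2. Since $I(s;Y_t)\le t\,\mathbb E\|s\|^2/2$, (5.4) gives
$$I(s;U)\le G_t(U,m)+t\,\mathbb E\big[\langle s,m\rangle-\tfrac12\|m\|^2\big]\le G_t(U,m)+t\,\big(I(s;U)+\log2\big).$$
Also $M\le3+I(s;U)$. Hence (5.6) yields $(1-t)M\lesssim\sqrt{M\log M}$, and so $M\le C$. Lemma 1(ii) then gives $\mathbb E|\langle s,s'\rangle|\le C$.

Let $\hat s$ be an estimator, conditioning on its randomization if necessary, and fix $u>0$. Let $p$ be the posterior probability of $D=\{f:\langle f,\hat s\rangle>u\|\hat s\|\}$. Then
$$p^2u^2\le\big\|\mathbb E[s\mathbf 1_D(s)\mid Y_t]\big\|^2\le\mathbb E\big[|\langle s,s'\rangle|\ \big|\ Y_t\big].$$
For $u=2\sqrt C$ this gives $\mathbb P[s\in D]\le1/2$. If $s\notin D$, then $\|\hat s-s\|^2\ge R^2-u^2$. No constant bound smaller than $R-u$ is attainable, which proves the lower bound.

*Upper bound.* Take $\sigma=1$ and $\delta'=\delta/20$. For a given prior, apply Theorem 3 and Lemma 4 with $\delta'$. On each good piece we get a prior $\pi'_z$ satisfying (5.12), with $t=1-\delta'$ and $\log A\le C$. Translate $c_z$ to $0$.

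Suppose that $\pi'_z\{\|s\|>R\}>\delta'$, and let $\pi''$ be the conditional law on this set. It satisfies (5.12) with $A/\delta'$ in place of $A$. Put $\beta=(1+\delta)^2$, so that $\beta-1/t\ge\delta$. The function
$$g\mapsto\log\int e^{\langle g,s\rangle}d\pi''-\tfrac\beta2\|g\|^2$$
attains its maximum at some $g_0$ in the span of the support. The maximum is nonnegative, so $\|g_0\|\le C$.

Let $\pi^*$ have density proportional to $e^{\langle g_0,s\rangle}$ with respect to $\pi''$. Maximality gives
$$\int e^{\langle g,s-\beta g_0\rangle}d\pi^*\le e^{\beta\|g\|^2/2}\qquad\text{for all }g.$$
Thus $\pi^*$ is $(1+\delta)$-sub-Gaussian, and its support is at distance at least $R-C$ from its center. It follows that $R\le\rho(1+\delta)+C$.

The estimator $c_{\hat Z}$ consequently has error at most $\rho(1+\delta)+C$, except with probability $4\delta'\le1/5$. Project it on the closed convex hull of $S$, which is compact. Then round it to a fixed finite $1$-net of this hull. The error increases by at most $1$. Randomized rules with values in the net form a convex weak-star compact set. The minimax theorem gives one rule which has this guarantee at every $s\in S$. $\square$

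## 6 Appendix

We use two standard facts [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. A class of subgraph dimension at most $\kappa V$, with an envelope of norm $b$, has $\mathbb L^2$ covering numbers satisfying
$$\log\mathcal N(\varepsilon)\lesssim\log(2+b/\varepsilon).\tag{6.1}$$
Next, consider a finite class of sets of dimension at most $\kappa V$, and $N\ge0$ independent points with law $P$. Then
$$\mathbb E\,\max\{P(A):A\text{ in the class contains no sample point}\}\lesssim(N+1)^{-1/2},\tag{6.2}$$
with an empty maximum taken as zero.

**Lemma 5** *Let $\xi$ be a square integrable random vector such that $\mathbb E\|\mathbb E[\xi\mid U]\|^2\le4(H(U)+L)$ for all finitely valued $U$. Let $k$ and $g$ be finitely valued, with $g\in\mathcal G_k$. Suppose that each $\mathcal G_j$ is a deterministic class of subgraph dimension at most $\kappa V$, with an envelope of norm $\beta_j$. Then*
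$$\mathbb E\langle\xi,g\rangle\lesssim\Big(1+\sqrt{\mathbb E\|g\|^2}\Big)\Big(L+H(k)+\mathbb E\log(2+\beta_k)\Big)^{1/2}.$$

*Proof:* Let $g_i$ be a nearest point to $g$ in a minimal $2^{-i}$-net of $\mathcal G_k$. By (6.1), $(k,g_i,g_{i+1})$ has entropy $\lesssim H(k)+\mathbb E\log(2+\beta_k)+i$. Write $g=g_0+\sum_{i\ge0}(g_{i+1}-g_i)$. In each term, replace $\xi$ by its conditional expectation given the corresponding triple, and apply the Cauchy–Schwarz inequality. We have $\|g_0\|\le1+\|g\|$ and $\|g_{i+1}-g_i\|\le2^{1-i}$, so the sum has the stated bound. $\square$

A standard Gaussian vector satisfies the hypothesis with $L=0$, by the entropy inequality.

*Proof of Lemma 1:* Put $R_j^2=\mathbb E\|s^{(j)}\|^2$. At each $x$, the event $|s(x)|\ge F_j(x)$ has probability at least $e^{-j}$. Hence $\|F_j\|\le e^{j/2}R_j$. Since $\|s^{(j)}\|^2\le\langle s,s^{(j)}\rangle$, Lemma 5 with $\xi=s$ gives
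$$R_j^2\lesssim(1+R_j)\big(L+j+\log(2+R_j)\big)^{1/2}.$$
Thus $R_j^2\lesssim L+j$, and $\log(2+\|F_j\|)\lesssim L+j$. A second application of Lemma 5, now with random $k$ and $H(k)\le1+\log\mathbb Ek$, proves (i).

For (ii), suppose first that $s$ and $s'$ are independent, and let $a_j(x)=\mathbb E|s^{(j)}(x)|$. The functions $s^{(i+1)}$ and $s^{(i)}$ differ at $x$ with probability at most $e^{-i}$. The Cauchy–Schwarz inequality gives
$$a_{i+1}^2(x)-a_i^2(x)\le2e^{-i/2}\,\mathbb E\big[s^{(i+1)}(x)^2\big].$$
Consequently
$$\mathbb P[k>j]\le\mathbb E\,O_j\le2\sum_{i\ge j}e^{-i/2}R_{i+1}^2\lesssim(1+L)e^{-j/3}.$$
So $\mathbb Ee^{k/4}\lesssim1+L$ under independence. For the actual joint law, the entropy inequality gives $\mathbb Ek\lesssim M$. The other bounds follow from (i) and $\int|ss'|\,d\mu\le1+\|s^{(k)}\|\,\|s'^{(k)}\|$. $\square$

*Proof of Lemma 4:* Take $c=0$. For a finitely supported probability $q$ on $\mathbb L^2(\mu)$, put
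$$D_q(s)=\int e^{t\langle s,g\rangle-t\|g\|^2/2}\,dq(g).$$
Given $s$, draw $g$ from the law $q_s$ with density proportional to this integrand with respect to $q$. Since $\mathbb E\,K(q_s,q)\ge I(s;g)$ and $G_t(g,g)\ge0$,
$$\mathbb E\log D_q(s)\le\tfrac t2\mathbb E\|s\|^2-\tfrac t2\mathbb E\|s-g\|^2-I(s;g)\le\Xi_t(\pi,0)\le L .$$
Applying this to the average of $q$ and the point mass at $0$ gives $\mathbb E\log(1+D_q)\le L+1$. Hence $\pi\{D_q>A\}\le\delta$.

For each $q$, conditioning on $\{D_q\le A\}$ therefore gives a prior $\pi'\le\pi/(1-\delta)$ with $\int D_q\,d\pi'\le A$. The set of priors bounded by $\pi/(1-\delta)$ is compact and convex. By the minimax theorem, one of them works for all $q$. Point masses $q$ give (5.12). $\square$

*Proof of Proposition 1:* Take $\sigma=1$ and $c=0$.

Let $\pi$ be a star, let $\|g\|=1$, and suppose that $E=\{\langle g,s\rangle\ge u\}$ has probability $p>0$. Choose the least integer $j\ge1$ with $p\ge e^{-j}$. Given $E$, the functions $s^{(i+1)}$ and $s^{(i)}$ differ at any fixed point with probability at most $e^{j-i}$. The pointwise Cauchy–Schwarz inequality gives
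$$u\le\|\mathbb E[s\mid E]\|\le\sqrt j+\sum_{i\ge j}e^{(j-i)/2}\sqrt{i+1}\le\kappa\sqrt j .$$
Thus $p\le e^{1-u^2/\kappa^2}$ for all $u\ge0$. Integrating this tail bound gives Definition 1 with a numerical constant in place of $\sigma$.

Conversely, let $\pi$ be $1$-sub-Gaussian. Let $E$ be the set of $s$ such that $\|s^{(j)}\|^2>Kj$ for some $j$. Define $k$ as the least such $j$ on $E$, and as $1$ elsewhere. Lemma 1(i) gives
$$K\,\mathbb E[k\mathbf 1_E]\lesssim1+\mathbb E[k\mathbf 1_E].$$
A choice of $K\lesssim1/\delta$ therefore ensures that $\pi(E)\le\delta$. The conditional law on the complement of $E$ is at most $2\pi$, so its $j$-th quantile function is at most $F_{j+1}$. It is a $\sqrt{2K}$-star. $\square$
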